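\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{sassum}{Standing Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sign}{sign}

\title{Learning approximate generalized Nash equilibria of monotone games
from a feasibility alarm: A knockout dither approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
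We study how many rounds of play are needed to approximate a variational generalized Nash equilibrium of a merely monotone game when nobody knows the shared constraints. In each round, the agents either measure their own costs or hear a common alarm that reports infeasibility. The $m$ decision variables must lie in an unknown convex set between two known concentric cubes of radii $r$ and $1$. The costs have bounded partial derivatives and a Lipschitz pseudogradient, and the accuracy $\eps$ is the expected variational inequality gap divided by $m$. First, we construct a dither that estimates a constraint normal, with a second moment independent of $m$, from polylogarithmically many rounds. Second, we use it to reach accuracy $\eps$ in $\tilde O(m/(r\eps)^2)$ rounds with exact cost measurements, without a coordinator, multipliers or messages. Bounded zero-mean measurement noise adds a term that depends on $m$ only through logarithms. The earlier bounds known to us are at least quadratic in $m$, even for centralized linear optimization. Third, for $r\le 1/4$, $\eps\le 1/32$ and $(r\eps)^2\ge (\ln m)/m$, we prove that the number of rounds is optimal up to logarithmic factors among all algorithms, including centralized ones that know the costs.
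\end{abstract}

\section{Introduction}

Electric vehicles on one feeder, data flows in one network and oil wells served by one processing facility all pursue their own objectives within common physical limits. The standard solution concept for such problems is the generalized Nash equilibrium (GNE), and in particular the variational GNE (v-GNE), at which all agents face the same price for each shared resource \cite{FK}. Payoff-based methods seek it from measurements, so they need no model of the costs. Often there is no model of the limits either, and an agent only learns whether a protection device has tripped. It is then unclear whether learning scales. One bit per round must tell a large population which of its members cause an overload, and by how much.

\medskip
\noindent\emph{Literature review:}
Extremum seeking estimates derivatives by perturbing the inputs and demodulating the measured costs \cite{KW}, \cite{FKB}. Krila\v{s}evi\'c and Grammatico developed it for GNE problems in strongly monotone games \cite{KG1} and then in merely monotone games \cite{KG2}. In \cite{KG2}, a coordinator updates dual variables from the values of the constraints, and the agents use the gradients of the constraints. Tatarenko and Kamgarpour gave stochastic payoff-based algorithms with a dual player \cite{TK1}, and a rate for strongly monotone games with affine constraints \cite{TK2}. Recent first-order methods avoid multipliers \cite{TH}, \cite{TLB}, avoid consensus on them \cite{YHE}, or keep the iterates feasible \cite{SHES}, \cite{MLP}. All of these use a description of the constraints or their numerical values.

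In centralized optimization, an alarm is called a membership oracle \cite{GLS}. Lee, Sidford and Vempala \cite{LSV} recover an approximate separating hyperplane in dimension $m$ from $\tilde O(m)$ queries, and optimize with $\tilde O(m^2)$ queries. Radial methods \cite{Ren}, \cite{Mha} replace the projection by a rescaling towards an interior point. Their bounds involve the ratio of the Euclidean outer and inner radii of the feasible set. That ratio can be of order $\sqrt m$ when every decision has its own range, and the query bound of \cite{Mha} is then quadratic in $m$ as well.

\medskip
\noindent\emph{Contribution:}
We consider monotone games with bounded partial derivatives and a Lipschitz pseudogradient, on an arbitrary unknown convex set between two known concentric cubes of radii $r$ and $1$. Accuracy $\eps$ means that the expected gap per decision variable is at most $\eps$. We obtain the following results.
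\begin{itemize}
\item We design a \emph{knockout dither}, in which the decisions drop out of the probing at random and the survivors demodulate through a median and a dead zone. It turns polylogarithmically many scalar measurements into an almost unbiased estimate of any vector in the unit $\ell_1$ ball, with bounded second moment (Lemma \ref{lem:knock}).
\item We give an algorithm that reaches accuracy $\eps$ in $\tilde O(m/(r\eps)^2)$ synchronous rounds from the alarm and exact cost values, for any number of constraints. Bounded zero-mean noise on the costs adds a term that depends on $m$ only through logarithms. Every request lies in the feasible set dilated by $1+\eps$ (Theorem \ref{thm:upper}).
\item We prove a lower bound that matches the noise-free bound up to logarithmic factors when $r\le1/4$, $\eps\le1/32$ and $(r\eps)^2\ge(\ln m)/m$. It applies to centralized algorithms that know the costs. It also shows that about as many \emph{infeasible} rounds are unavoidable in any run of polynomial length (Theorem \ref{thm:lower}).
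\end{itemize}

\noindent\emph{Comparison with \cite{KG2} and \cite{LSV}:}
We drop the coordinator, the constraint gradients, the assigned frequencies and the isolation assumption of \cite{KG2}. The scaling of the constraint functions, which motivates the adaptive gain there, plays no role because only the feasible set is used. In exchange, we work in discrete time on a bounded set, and we bound the error of a final output instead of proving stability of a flow. The bound of \cite{LSV} is logarithmic in $1/\eps$ and is better at high accuracy. Ours saves a factor of $m$, up to logarithms, at fixed $r$ and $\eps$, because it never reconstructs a separating hyperplane.

Several ingredients are known. We take the radial reduction from \cite{Ren}, \cite{Mha}, the near-linearity of a convex function at a random point from \cite{LSV}, the cost dither from \cite{Spall}, and recursive regularization from \cite{AZ}, \cite{CL}. The knockout dither adapts median decoding and nested subsampling from data streams \cite{CCF}, \cite{IW}, \cite{BO}, with a randomized telescoping sum as in \cite{RG}. Its output resembles that of an $\ell_1$ sampler \cite{JST}, but each agent decodes its own entry from its own coins. Unlike the zeroth-order methods in \cite{WDBS}, \cite{ZORO}, it assumes no sparsity. The lower bound combines a maximum of linear forms \cite{NY} with information arguments from distributed estimation and optimization \cite{ZDJW}, \cite{VWW}.

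\medskip
\noindent\emph{Notation:}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $e_j$ for the $j$th unit vector, and $\B:=[-1,1]^m$. The index $i$ refers to agents and the index $j$ to scalar decisions. For $\theta>0$, the saturation $\sat_\theta$ clips each entry to $[-\theta,\theta]$, and the dead zone is $\dz_\theta(t):=t-\sat_\theta(t)$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides powers of logarithms of the problem parameters.

\section{Generalized Nash equilibrium problem}

Each agent $i\in\{1,\dots,N\}$ controls a vector $u_i\in\R^{m_i}$ and wants to solve
\begin{equation}\label{eq:game}
\min_{u_i}\ J_i(u_i,u_{-i})\quad\text{subject to}\quad (u_i,u_{-i})\in\U .
\end{equation}
The set $\U\subset\R^m$, with $m:=\sum_i m_i$, collects all local and shared constraints. We place the origin at a known safe operating point and scale each decision by its range.

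\begin{sassum}[Feasible set]
The set $\U$ is closed and convex, and $r\B\subseteq\U\subseteq\B$ for some $r\in(0,1]$.
\end{sassum}

Thus $r$ is a Slater margin: all decisions may deviate from the safe point by $r$ at the same time. The pseudogradient of the game is $F(u):=(\nabla_{u_i}J_i(u))_{i=1}^N$.

\begin{sassum}[Regularity]
Each $J_i$ is continuously differentiable on a neighborhood of $\U$, with $\|\nabla J_i\|_\infty\le1$ on $\U$. For some $L\ge1$, the mapping $F$ is $L$-Lipschitz on $\U$.
\end{sassum}

\begin{sassum}[Monotonicity]
For all $u,v\in\U$, we have $\ip{F(u)-F(v)}{u-v}\ge0$.
\end{sassum}

\begin{defn}[Equilibrium and gap]
For $b\in\R^m$, a point $y\in\U$ is a \emph{$b$-equilibrium} if
\begin{equation}\label{eq:vi}
\ip{F(y)+b}{v-y}\ge0\qquad\text{for all }v\in\U .
\end{equation}
A \emph{v-GNE} is a $0$-equilibrium. The \emph{gap} of $u\in\U$ is
\[
\gap(u):=\frac1m\max_{v\in\U}\ip{F(u)}{u-v}.
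\]
\end{defn}

A v-GNE exists and solves all the problems \eqref{eq:game} at once \cite{FK}, \cite{FP}. A $b$-equilibrium is a v-GNE for the costs $J_i(u)+\ip{b_i}{u_i}$. The gap lies in $[0,2]$ and vanishes exactly at the v-GNEs. It is an average over the population, so a small gap does not bound the incentive of every single agent.

The agents play in synchronous \emph{rounds}. In a round, each agent requests a value of $u_i$. If the joint request $u$ is outside $\U$, all agents hear an alarm and receive nothing else. Otherwise, agent $i$ measures $J_i(u)$ plus an error. The error has absolute value at most $\sigma\ge0$, and mean zero conditionally on the past and on all random draws made so far. The agents know $m,r,L,\sigma$ and a target accuracy $\eps\in(0,1/2]$, and they have private random numbers. They see neither the decisions nor the costs of the others.

Our problem is to find $u\in\U$ with $\E\gap(u)\le\eps$ in as few rounds as possible.

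\section{Estimation of the constraint normal}

We first convert the alarm into a common scalar measurement. We then convert a few such measurements into private estimates of the entries of a normal vector.

\subsection{Reading the overload}

Define the \emph{overload} of $z\in\R^m$ by
\[
h(z):=\min\{\theta\ge1: z/\theta\in\U\}.
\]
For $\theta\ge1$, the request $z/\theta$ raises the alarm exactly when $\theta<h(z)$. An agent can make this request from its own entries of $z$ and the common number $\theta$.

Fix a precision $\omega\in(0,\eps]$. Suppose that all agents know a number $\tilde h(z')\in[h(z'),h(z')+\omega]$ and a bound $d\ge\|z-z'\|_\infty$. They \emph{read} $h(z)$ as follows. They set $\theta_0:=\tilde h(z')+d/r$ and request $z/\theta_t$, where $\theta_t:=\max\{1,\theta_0-t\eps\}$, for $t=1,2,\dots$. If a request with $\theta_t=1$ is accepted, they return $\tilde h(z):=1$. If the alarm sounds first, they bisect $[\theta_t,\theta_{t-1}]$ until its length is at most $\omega$, and return the upper end.

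\begin{lem}\label{lem:read}
Under the Standing Assumptions, $h$ is convex, equals one on $\U$, and satisfies $|h(z)-h(z')|\le\|z-z'\|_\infty/r$. A reading gives all agents the same number $\tilde h(z)\in[h(z),h(z)+\omega]$. It takes at most $2d/(r\eps)+2+\lceil\log_2(1/\omega)\rceil$ rounds, and its requests lie in $(1+\eps)\U$.
\end{lem}
\begin{proof}See Appendix \ref{app:read}.\end{proof}

\subsection{Knockout dither}

Where $h$ is differentiable, the vector $g:=r\nabla h(z)$ satisfies $\|g\|_1\le1$, and the difference of two nearby readings approximates a linear form in $g$. This leads to the following problem. In a \emph{probe}, each decision $j$ privately chooses $\xi_j\in\{0,1\}$, and all agents then observe a number $Y\approx\ip{g}{\xi}$. The owner of decision $j$ must estimate $g_j$ from few probes.

Fix an integer $\Lambda\ge1$ with $2^\Lambda\ge m$, and let $p:=1/(32\Lambda)$ and $n:=2^{11}\Lambda^2$. Start with $\A_0:=\{1,\dots,m\}$ and $v_{j,-1}:=0$. At each level $q=0,\dots,\Lambda$, do the following.
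\begin{enumerate}
\item \emph{Probe} $n$ times. Each time, every $j\in\A_q$ independently sets $\xi_j=1$ with probability $p$. All other entries of $\xi$ are zero.
\item \emph{Demodulate.} Every $j\in\A_q$ takes a median $Y_{j,q}$ of the values of $Y$ observed at this level while $\xi_j=1$ (zero if there are none), and sets
\[
v_{j,q}:=v_{j,q-1}+\sat_{2^{3-q}}\big(\dz_{2^{1-q}}(Y_{j,q})-v_{j,q-1}\big).
\]
\item \emph{Knock out.} If $q<\Lambda$, every $j\in\A_q$ tosses a fresh fair coin to decide whether it stays in $\A_{q+1}$.
\end{enumerate}
The estimate is
\begin{equation}\label{eq:ghat}
\hat g_j:=\sum_{q:\ j\in\A_q}2^q\,(v_{j,q}-v_{j,q-1}).
\end{equation}

The idea is as follows. An entry of size $2^{-q}$ may be drowned out while everybody probes. After $q$ knockouts, the remaining entries have an expected total size of at most $2^{-q}$, so it can be heard if it has survived. It survives with probability $2^{-q}$ and then reports a value of order one. The dead zone keeps smaller entries silent until their level is reached.

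\begin{lem}\label{lem:knock}
The bound $\|\hat g\|_\infty\le8(\Lambda+1)$ always holds. Suppose that $\|g\|_1\le1$, and that every probe satisfies $|Y-\ip{g}{\xi}|\le2^{-\Lambda}$, with an error that may depend on the past and on $\xi$. Then
\[
\|\E\hat g-g\|_\infty\le9\cdot2^{-\Lambda},\qquad \E\|\hat g\|^2\le432 .
\]
\end{lem}
\begin{proof}See Appendix \ref{app:knock}.\end{proof}

\begin{rem}
Classical linear demodulation cannot have this property. Let $\hat g=Wg$ with $W=\sum_{t=1}^{T}\psi^t(\xi^t)^\top$, where the dithers $\xi^t$ and the demodulating signals $\psi^t$ do not depend on $g$, and $\E W=I$. Since $W$ has rank at most $T$, we get $m^2\le\E(\operatorname{tr}W)^2\le T\sum_j\E\|We_j\|^2$. Hence $\E\|\hat g\|^2\ge m/T$ for some $g=e_j$, and a bounded second moment requires a number of probes of order $m$.
\end{rem}

\section{Zeroth-order generalized Nash equilibrium seeking}

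The algorithm has $S$ phases of $K$ iterations. All agents compute the same parameters:
\begin{equation}\label{eq:par}
\begin{gathered}
\mu_s:=2^{s-3}\eps,\qquad S:=\min\{s:\mu_s\ge3L\},\qquad
\delta:=\frac{\eps}{16S},\qquad \alpha:=\frac{\delta^2}{600L^2},\\
M:=m+\frac{\sigma^2}{\alpha^2},\qquad
\Lambda:=\Big\lceil\log_2\frac{m}{\alpha r}\Big\rceil,\qquad
\tau:=2^{-8\Lambda},\qquad \omega:=2^{-10\Lambda}.
\end{gathered}
\end{equation}
The number $K$ is the least even integer with $K\ge68^2M/(r\delta)^2$.

A \emph{measurement cycle} at a nominal point $x\in\B$ has three steps.
\begin{enumerate}
\item[(a)] Draw $\zeta$ uniformly from $\B$, set $z:=x+\alpha r\zeta$, and read $\tilde h(z)$.
\item[(b)] Compute $\hat g$ by the knockout dither, with $Y:=(r/\tau)\big(\tilde h(z+\tau\xi)-\tilde h(z)\big)$. These readings start from $\tilde h(z)$ with $d=\tau$.
\item[(c)] Set $u:=(1-\alpha)z/\tilde h(z)$, draw $\chi$ uniformly from $\{-1,1\}^m$, and make the two requests $u\pm\alpha r\chi$. Agent $i$ measures the costs $J_i^\pm$ and sets $\hat F_j:=\chi_j(J_i^+-J_i^-)/(2\alpha r)$ for each of its decisions $j$.
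\end{enumerate}
The cycle returns the point $u$ and the direction $D:=\hat F+(3m/r)\,\hat g$. Each agent draws and stores only its own entries of these vectors.

\begin{lem}\label{lem:cycle}
Under the Standing Assumptions, a cycle at $x\in\B$ satisfies
\begin{equation}\label{eq:sure}
u+\alpha r\B\subseteq\U,\qquad \|x-u\|_\infty\le h(x)-1+4\alpha,\qquad \|D\|_\infty\le50M\Lambda/r .
\end{equation}
If $y$ is a $b$-equilibrium with $\|b\|\le\sqrt m$, both fixed before the cycle, then
\begin{equation}\label{eq:drift}
\ip{\E D+b}{x-y}\ge m\big(h(x)-1-92L\alpha\big),\qquad \E\|D+b\|^2\le68^2\,mM/r^2 .
\end{equation}
\end{lem}
\begin{proof}See Appendix \ref{app:cycle}.\end{proof}

Phase $s$ has an anchor $c^s$, with $c^1:=0$. It starts from $x^1:=c^s$. For $k=1,\dots,K$, the agents run a cycle at $x^k$, obtain $u^k$ and $D^k$, and update
\begin{equation}\label{eq:update}
x^{k+1}:=\sat_1\Big(\frac{k-1}{k}\,x^k+\frac1k\Big(c^s-\frac{D^k}{\mu_s}\Big)\Big).
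\end{equation}
At the end of the phase they set
\begin{equation}\label{eq:anchor}
\bar u^s:=\frac2K\sum_{K/2<k\le K}u^k,\qquad c^{s+1}:=\frac{c^s+\bar u^s}{2}.
\end{equation}
The output is $\bar u^S$. In the first cycle of a phase, the reading in step (a) starts from $h(0)=1$ with $d=2$. In cycle $k+1$, it starts from the reading in step (a) of cycle $k$, with
\begin{equation}\label{eq:d}
d=2\alpha r+\frac1k\Big(2+\frac{50M\Lambda}{r\mu_s}\Big).
\end{equation}
This bound is valid by \eqref{eq:sure} and \eqref{eq:update}. We can now state the main result.

\begin{thm}\label{thm:upper}
Under the Standing Assumptions, let $\eps\in(0,1/2]$ and $\ell:=\ln\big(2mL(1+\sigma)/(r\eps)\big)$. The algorithm \eqref{eq:par}, \eqref{eq:update}--\eqref{eq:d} has the following properties.
\begin{enumerate}
\item[(i)] It stops after
\[
O\Big(\frac{m+\sigma^2(L\ell/\eps)^4}{r^2\eps^2}\;\ell^7\Big)
\]
rounds. All its requests lie in $(1+\eps)\U$, and its output lies in $\U$.
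\item[(ii)] Its output satisfies $\E\gap(\bar u^S)\le\eps$.
\item[(iii)] There are a random vector $b$ and a $b$-equilibrium $y$ such that
\[
\frac{\E\|b\|}{\sqrt m}\le\frac\eps2,\qquad \frac{\E\|\bar u^S-y\|}{\sqrt m}\le\frac{\eps}{12L}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

By (iii), the output is close in root mean square to an exact v-GNE of a game with slightly changed marginal costs. With exact measurements, $L$ affects the number of rounds only through logarithms.

\begin{rem}
Theorem \ref{thm:upper} is a complexity result, and its constants and logarithmic factors are too large for direct use as a tuning rule. It needs an alarm without errors and an actuation resolution that is inverse polynomial in $m$, $L$, $1/r$ and $1/\eps$. Its accuracy guarantee concerns the output and not the individual requests.
\end{rem}

\section{Lower bound}

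The next result covers every randomized algorithm that learns about $\U$ through the alarm. The algorithm may be centralized, may know the costs, and may make arbitrary requests.

\begin{thm}\label{thm:lower}
Let $m\ge2$, $0<r\le1/4$, $0<\eps\le1/32$ and $(r\eps)^2\ge(\ln m)/m$. There are fixed linear costs and a finite family of polytopes $\U$, satisfying the Standing Assumptions with $L=1$, for which the following holds with $\sigma=0$. Suppose that on every member of the family an algorithm uses at most $T$ rounds, raises at most $V$ alarms, and outputs $u\in\U$ with $\E\gap(u)\le\eps$. Then
\[
V\,\ln(1+mT)\ \ge\ 2^{-27}\,\frac{m}{r^2\eps^2}.
\]
\end{thm}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Thus violations can be kept small, by Theorem \ref{thm:upper}, but a run of polynomial length must contain many of them. The proof still applies if the alarm names the first violated constraint.

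\begin{cor}\label{cor}
Let $m,r,\eps$ be as in Theorem \ref{thm:lower}, let $L\ge1$ and $\sigma=0$. Let $T^*$ be the least number of rounds within which one algorithm outputs $u\in\U$ with $\E\gap(u)\le\eps$ in every game satisfying the Standing Assumptions. Then, for absolute constants $c,C>0$,
\[
\frac{c}{\ln m}\cdot\frac{m}{r^2\eps^2}\ \le\ T^*\ \le\ C\ln^7(mL)\cdot\frac{m}{r^2\eps^2}.
\]
Both bounds hold whether or not the agents may communicate.
\end{cor}
\begin{proof}
The hypotheses force $\ln m\ge1$, so $(r\eps)^{-2}\le m$ and $\ell=O(\ln(mL))$. Theorem \ref{thm:upper} gives the upper bound. If $T^*>m^2$, the lower bound is immediate. Otherwise, apply Theorem \ref{thm:lower} with $V=T=T^*$ and $\ln(1+mT)\le4\ln m$.
\end{proof}

\begin{rem}
Some restriction on $r\eps$ is necessary, since the linear instances of Theorem \ref{thm:lower} can be solved centrally with $\tilde O(m^2)$ queries, with logarithmic dependence on $1/\eps$ \cite{LSV}. At $(r\eps)^2=(\ln m)/m$, the lower bound is of order $m^2/\ln^2m$ and meets that bound up to logarithms. We make no claim of priority for this endpoint.
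\end{rem}

\section{Illustrative example}

We revisit the gas-lifted oil wells of \cite{KG2}. Well $j\in\{1,\dots,N\}$ has an injection rate $x_j\in[0,1]$ and an unknown concave production rate $f_j(x_j)$, where $|f_j'|\le1$ and $f_j'$ is $L$-Lipschitz. Suppose that the facility raises an alarm outside an unknown closed convex set $\mathcal X$ with $[0,2r]^N\subseteq\mathcal X\subseteq[0,1]^N$. For instance, $\mathcal X$ may be defined by any number of limits on nonnegative linear loads, each of which admits at least a fraction $2r$ of its peak load.

With $u_j:=x_j-r$ and $J_j(u):=-f_j(u_j+r)$, the Standing Assumptions hold with $m=N$. By concavity, $\gap(u)$ bounds the production lost per well relative to the optimum. Theorem \ref{thm:upper} therefore brings the expected loss per well below $\eps$ in $\tilde O(N/(r\eps)^2)$ rounds with exact measurements. The margin $r$ does not shrink as wells or limits are added.

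\section{Conclusion}

At a fixed Slater margin and a fixed average accuracy, a v-GNE of a smooth monotone game can be learned from individual costs and a single alarm in a number of rounds that is nearly linear in the number of decisions. In the large-population range of Corollary \ref{cor}, a coordinator with unlimited communication could reduce the worst-case number of rounds only by logarithmic factors.

\begin{thebibliography}{99}
\small
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BO} V. Braverman and R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. \emph{APPROX-RANDOM}, 2013.
\bibitem{ZORO} H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. \emph{SIAM J. Optim.}, 32, 2022.
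\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{CL} L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{FK} F. Facchinei and C. Kanzow. Generalized Nash equilibrium problems. \emph{Ann. Oper. Res.}, 175, 2010.
\bibitem{FP} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{FKB} P. Frihauf, M. Krsti\'c, and T. Ba\c{s}ar. Nash equilibrium seeking in noncooperative games. \emph{IEEE Trans. Autom. Control}, 57, 2012.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{IW} P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.
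\bibitem{JST} H. Jowhari, M. Sa\u{g}lam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. \emph{PODS}, 2011.
\bibitem{KG1} S. Krila\v{s}evi\'c and S. Grammatico. Learning generalized Nash equilibria in multi-agent dynamical systems via extremum seeking control. \emph{Automatica}, 133, 2021.
\bibitem{KG2} S. Krila\v{s}evi\'c and S. Grammatico. Learning generalized Nash equilibria in monotone games: A hybrid adaptive extremum seeking control approach. arXiv:2109.15113, 2021.
\bibitem{KW} M. Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36, 2000.
\bibitem{LSV} Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. \emph{COLT}, 2018.
\bibitem{MLP} Y. Meng, W. Li, and L. Pavel. Safe distributed generalized Nash equilibrium seeking via control barrier functions. arXiv:2608.24077, 2026.
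\bibitem{Mha} Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. \emph{COLT}, 2022.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ren} J. Renegar. ``Efficient'' subgradient methods for general convex optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
\bibitem{SHES} S. Sachs, H. Hadiji, T. van Erven, and M. Staudigl. An online feasible point method for benign generalized Nash equilibrium problems. arXiv:2410.02400, 2024.
\bibitem{Spall} J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Autom. Control}, 37, 1992.
\bibitem{TH} T. Tatarenko and L. W. Hacker. Tikhonov regularization for monotone v-GNE problems with non-linear constraints. arXiv:2611.36188, 2026.
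\bibitem{TK1} T. Tatarenko and M. Kamgarpour. Learning generalized Nash equilibria in a class of convex games. \emph{IEEE Trans. Autom. Control}, 64, 2019.
\bibitem{TK2} T. Tatarenko and M. Kamgarpour. Convergence rate of payoff-based generalized Nash equilibrium learning. arXiv:2411.08595, 2024.
\bibitem{TLB} T. Tatarenko, P. Latafat, and A. Bemporad. A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints. arXiv:2611.10172, 2026.
\bibitem{VWW} S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.
\bibitem{WDBS} Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. \emph{AISTATS}, 2018.
\bibitem{YHE} S.-A. Yin, M. Hong, and N. Elia. Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers. arXiv:2608.29388, 2026.
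\bibitem{ZDJW} Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{NeurIPS}, 2013.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:read}}\label{app:read}

We have $h=\max\{1,\gamma\}$, where $\gamma$ is the Minkowski functional of $\U$. The function $\gamma$ is sublinear, and $\gamma(v)\le\|v\|_\infty/r$ because $r\B\subseteq\U$. This gives the stated properties of $h$. They imply $h(z)\le\theta_0\le h(z)+2d/r+\omega$.

If $t>(\theta_0-h(z))/\eps$, then $\theta_t<h(z)$ or $\theta_t=1$. Hence the descent takes at most $2d/(r\eps)+2$ rounds. If it ends without an alarm, then $h(z)=1$. Otherwise $h(z)\in(\theta_t,\theta_{t-1}]$, an interval of length at most $\eps$, and $\lceil\log_2(1/\omega)\rceil$ bisections suffice. All these steps depend only on the common alarm.

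Every value of $\theta$ that is used satisfies $\theta\ge\max\{1,h(z)-\eps\}$, so $h(z)/\theta\le1+\eps$. Since $z/h(z)$ and $0$ belong to the convex set $\U$, we get $z/\theta\in(1+\eps)\U$. \qed

\section{Proof of Lemma \ref{lem:knock}}\label{app:knock}

The saturation bounds each term of \eqref{eq:ghat} by $8$. This proves the first claim, and also that $|v_{j,q}|\le16$ always. Let $E$ be the event that
\[
|Y_{j,q}-g_j|\le2^{1-q}\qquad\text{for all }q\text{ and all }j\in\A_q .
\]

\emph{Probability of $E$.}
Put $w_{j,q}:=\min\{2^q|g_j|,1\}$ and $Z_q:=\sum_{j\in\A_q}w_{j,q}$. The decisions belong to $\A_q$ independently with probability $2^{-q}$, so $\E Z_q\le\|g\|_1\le1$. From $e^w\le1+(e-1)w$ on $[0,1]$ we get $\E e^{Z_q}\le e^{e-1}<6$. Hence $\PP(Z_q>8\Lambda)\le6e^{-8\Lambda}$.

Condition on a set $\A_q$ with $Z_q\le8\Lambda$, and fix $j\in\A_q$. Call a probe of level $q$ with $\xi_j=1$ \emph{clean} if $\sum_{j'\ne j}\xi_{j'}|g_{j'}|\le2^{-q}$, and \emph{dirty} otherwise. In a dirty probe, $\sum_{j'\ne j}\xi_{j'}w_{j',q}\ge1$. Given $\xi_j=1$, this has probability at most $pZ_q\le1/4$ by Markov's inequality. Let $X$ equal $1$ for a clean probe, $-1$ for a dirty one, and $0$ if $\xi_j=0$. Then
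\[
\E\,2^{-X}\le1-p+p\big(\tfrac34\cdot\tfrac12+\tfrac14\cdot2\big)=1-p/8 .
\]
The $n$ values of $X$ are independent, so their sum is nonpositive with probability at most $e^{-np/8}=e^{-8\Lambda}$. If the sum is positive, more than half of the values entering the median come from clean probes. These are within $2^{-q}+2^{-\Lambda}\le2^{1-q}$ of $g_j$, and so is the median. Since $\Lambda+1\le2^\Lambda$ and $m\le2^\Lambda$, a union bound gives
\begin{equation}\label{eq:bad}
\PP(E^c)\le(\Lambda+1)(6+m)\,e^{-8\Lambda}\le2^{-4\Lambda}.
\end{equation}

\emph{Behavior on $E$.}
On $E$, the number $\dz_{2^{1-q}}(Y_{j,q})$ lies between $0$ and $g_j$, at distance at most $2^{2-q}$ from $g_j$. The number $v_{j,-1}=0$ has the same property with $q=-1$. Two consecutive such numbers differ by at most $\min\{|g_j|,2^{3-q}\}$. By induction on $q$, the saturation is therefore inactive, and for $j\in\A_q$,
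\begin{equation}\label{eq:inc}
|v_{j,q}-g_j|\le2^{2-q},\qquad |v_{j,q}-v_{j,q-1}|\le\min\{|g_j|,2^{3-q}\}.
\end{equation}

\emph{Bias.}
Let $I_{j,q}:=2^q\,\mathbf 1\{j\in\A_q\}$, so that $\E I_{j,q}=1$ and $\E I_{j,q}^2=2^q$. For $q\ge1$, the coin that decides whether $j\in\A_q$ is tossed after $v_{j,q-1}$ is known. Thus $\E[I_{j,q}v_{j,q-1}]=\E[I_{j,q-1}v_{j,q-1}]$, and the expectation of \eqref{eq:ghat} telescopes to $\E\hat g_j=\E[I_{j,\Lambda}v_{j,\Lambda}]$. By \eqref{eq:bad} and \eqref{eq:inc},
\[
|\E\hat g_j-g_j|\le\E\big[I_{j,\Lambda}|v_{j,\Lambda}-g_j|\big]
\le4\cdot2^{-\Lambda}+17\cdot2^{\Lambda}\cdot2^{-4\Lambda}\le9\cdot2^{-\Lambda}.
\]

\emph{Second moment.}
If $g_j=0$, then $\hat g_j=0$ on $E$. Otherwise, Minkowski's inequality and \eqref{eq:inc} give
\[
\big(\E[\hat g_j^2\mathbf 1_E]\big)^{1/2}\le\sum_{q\ge0}2^{q/2}\min\{|g_j|,2^{3-q}\}
\le\frac{2\sqrt{8|g_j|}}{1-2^{-1/2}}\le20\sqrt{|g_j|},
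\]
where we split the sum into two geometric series at $2^q=8/|g_j|$. Hence $\E[\|\hat g\|^2\mathbf 1_E]\le400$. The complement of $E$ contributes at most
\begin{equation}\label{eq:32}
64m(\Lambda+1)^2\,2^{-4\Lambda}\le32 ,
\end{equation}
which completes the proof. \qed

\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}

\emph{The bounds \eqref{eq:sure}.}
The point $\bar z:=z/\tilde h(z)$ belongs to $\U\subseteq\B$, and $u=(1-\alpha)\bar z$. Convexity and $r\B\subseteq\U$ give $u+\alpha r\B\subseteq\U$. In particular, both requests in step (c) are accepted. Moreover,
\[
x-u=(x-z)+(\tilde h(z)-1)\bar z+\alpha\bar z ,
\]
and $\tilde h(z)\le h(x)+\alpha+\omega\le h(x)+2\alpha$. This proves the second bound. The third follows from $|\hat F_j|\le m+\sigma/(\alpha r)\le2M/r$ and $|\hat g_j|\le16\Lambda$.

\emph{The constraint estimate.}
Almost surely $h$ is differentiable at $z$. Put $g:=r\nabla h(z)$, so that $\|g\|_1\le1$, and let
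\[
\Delta(v):=h(z+v)-h(z)-\ip{\nabla h(z)}{v}.
\]
This function is convex and nonnegative, and $\Delta(0)=0$. Hence, for all $\xi\in\{0,1\}^m$ at once,
\[
0\le\frac r\tau\,\Delta(\tau\xi)\le R:=\frac{r}{m\tau}\sum_{j=1}^m\Delta(m\tau e_j).
\]
Fix all entries of $z$ except $z_j$, and let $\phi$ be the right derivative of $h$ in that entry. It is nondecreasing, with $|\phi|\le1/r$. For $t>0$ we have $\Delta(te_j)\le t\,(\phi(z_j+t)-\phi(z_j))$. The integral of $\phi(\cdot+t)-\phi(\cdot)$ over any interval is at most $2t/r$, and $z_j$ is uniform on an interval of length $2\alpha r$. Thus $\E\Delta(te_j)\le t^2/(\alpha r^2)$, and
\[
\E R\le\frac{m^2\tau}{\alpha r}\le2^{-6\Lambda},\qquad
\PP(R>2^{-\Lambda-1})\le2^{-4\Lambda}.
\]
If $R\le2^{-\Lambda-1}$, every probe satisfies $|Y-\ip g\xi|\le R+r\omega/\tau\le2^{-\Lambda}$. Since $R$ depends only on $z$, Lemma \ref{lem:knock} applies conditionally on any such $z$. For the other values of $z$ we use $\|\hat g\|_\infty\le8(\Lambda+1)$ and \eqref{eq:32}. Altogether,
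\begin{equation}\label{eq:gmom}
\|\E\hat g-\E g\|_\infty\le12\cdot2^{-\Lambda},\qquad \E\|\hat g\|^2\le464\le22^2 .
\end{equation}
By convexity and $h(y)=1$,
\[
\ip{\nabla h(z)}{x-y}\ge h(z)-1-\alpha\ge h(x)-1-2\alpha .
\]
As $\|x-y\|_1\le2m$ and $m2^{-\Lambda}\le\alpha r$, it follows that
\begin{equation}\label{eq:gdrift}
\frac1r\ip{\E\hat g}{x-y}\ge h(x)-1-26\alpha .
\end{equation}

\emph{The cost estimate.}
Condition on $u$, put $a:=\alpha r$, and let decision $j$ belong to agent $i$. Averaging over $\chi_j$ and using the fundamental theorem of calculus, we obtain $\E\hat F_j=\E F_j(u+a\chi^{(j)})$. Here $\chi^{(j)}$ is $\chi$ with its $j$th entry replaced by an independent uniform variable on $[-1,1]$. We have
\[
|F_j(u+a\chi^{(j)})-F_j(u+a\chi)|\le2La,\qquad \|F(u+a\chi)-F(u)\|\le La\sqrt m .
\]
Therefore
\begin{equation}\label{eq:Fbias}
\|\E[\hat F\mid u]-F(u)\|\le3L\alpha\sqrt m .
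\end{equation}
The function $f(\chi):=(J_i(u+a\chi)-J_i(u-a\chi))/(2a)$ is odd, and it changes by at most $2$ when one entry of $\chi$ is flipped. By the Efron--Stein inequality \cite{BLM}, a function of $m$ independent signs with this increment bound has variance at most $m$. The measurement errors have conditional mean zero, so $\E\hat F_j^2\le m+\sigma^2/a^2$ and $\E\|\hat F\|^2\le mM/r^2$. With \eqref{eq:gmom}, this gives
\[
(\E\|D+b\|^2)^{1/2}\le\frac{\sqrt{mM}}{r}+\frac{66m}{r}+\sqrt m\le\frac{68\sqrt{mM}}{r}.
\]

\emph{The drift.}
Since $u\in\U$, monotonicity and \eqref{eq:vi} give $\ip{F(u)+b}{u-y}\ge0$. Also $\|F(u)+b\|_1\le2m$. By \eqref{eq:sure},
\[
\ip{F(u)+b}{x-y}\ge-2m\big(h(x)-1+4\alpha\big).
\]
By \eqref{eq:Fbias} and $\|x-y\|\le2\sqrt m$, replacing $F(u)$ by $\E[\hat F\mid u]$ loses at most $6L\alpha m$. Take expectations and add $3m$ times \eqref{eq:gdrift}. The result is $\ip{\E D+b}{x-y}\ge m(h(x)-1)-(86+6L)\alpha m$, which implies \eqref{eq:drift} because $L\ge1$. \qed

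\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Lemma \ref{lem:cycle} and convexity, all $\bar u^s$ and $c^s$ belong to $\U$. Let $y^s$ solve the variational inequality on $\U$ for the mapping $v\mapsto F(v)+\mu_s(v-c^s)$. It exists and is unique because this mapping is continuous and strongly monotone \cite{FP}. Thus $y^s$ is a $b^s$-equilibrium for $b^s:=\mu_s(y^s-c^s)$. Taking $v=c^s$ in \eqref{eq:vi} gives $\|b^s\|^2\le-\ip{F(y^s)}{b^s}$, so $\|b^s\|\le\sqrt m$.

\emph{One phase.}
Condition on the past at the start of phase $s$, and drop the index $s$. The point inside the saturation in \eqref{eq:update} equals
\[
y+\frac{k-1}{k}(x^k-y)-\frac{D^k+b}{k\mu},
\]
and the saturation does not increase the distance to $y\in\B$. Put $P_k:=(k-1)^2\mu^2\,\E\|x^k-y\|^2$, so that $P_1=0$. Expanding the square and applying \eqref{eq:drift} conditionally on the past of cycle $k$, we get
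\[
P_{k+1}\le P_k-2(k-1)\mu m\big(\E h(x^k)-1-92L\alpha\big)+68^2mM/r^2 .
\]
Since $\mu\le\mu_S<6L$, the parameters satisfy $92\mu L\alpha\le\delta^2$ and $68^2M/r^2\le K\delta^2$. Summation gives, for every $k\le K$,
\[
P_{k+1}+2\mu m\sum_{t=1}^k(t-1)\,\E[h(x^t)-1]\le2K^2m\delta^2 .
\]
All terms on the left are nonnegative. For $K/2<k\le K$ we have $k-1\ge K/2$, and hence
\[
\mu\,\E\|x^k-y\|\le\sqrt{8m}\,\delta,\qquad
\frac{2\mu}{K}\sum_{K/2<t\le K}\E[h(x^t)-1]\le4\delta^2 .
\]
By \eqref{eq:sure}, $\|u^k-y\|\le\|x^k-y\|+\sqrt m\,(h(x^k)-1+4\alpha)$. We average over $K/2<k\le K$ and use $\delta\le1/32$ to obtain
\begin{equation}\label{eq:phase}
\mu_s\,\E\|\bar u^s-y^s\|\le\sqrt m\,\big(\sqrt8\,\delta+4\delta^2+4\mu_s\alpha\big)\le4\delta\sqrt m .
\end{equation}

\emph{Consecutive phases.}
From $\mu_{s+1}=2\mu_s$ and \eqref{eq:anchor},
\[
b^{s+1}-b^s=2\mu_s(y^{s+1}-y^s)+\mu_s(y^s-\bar u^s).
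\]
Adding the inequalities \eqref{eq:vi} for $y^s$ and $y^{s+1}$ and using monotonicity gives $\ip{b^{s+1}-b^s}{y^{s+1}-y^s}\le0$. The inner product of the identity with $b^{s+1}-b^s$ therefore yields $\|b^{s+1}-b^s\|\le\mu_s\|\bar u^s-y^s\|$. As $\|b^1\|=\mu_1\|y^1\|\le\eps\sqrt m/4$, \eqref{eq:phase} implies
\begin{equation}\label{eq:b}
\E\|b^S\|\le\big(\eps/4+4(S-1)\delta\big)\sqrt m\le\eps\sqrt m/2 .
\end{equation}
Together with \eqref{eq:phase} and $\mu_S\ge3L$, this proves (iii) with $b=b^S$ and $y=y^S$.

\emph{The gap.}
The diameter of $\U$ is at most $2\sqrt m$, and $\|F\|\le\sqrt m$ on $\U$. For every $v\in\U$,
\begin{align*}
\ip{F(\bar u^S)}{\bar u^S-v}
&\le\ip{F(y^S)}{y^S-v}+(2L+1)\sqrt m\,\|\bar u^S-y^S\|\\
&\le2\sqrt m\,\|b^S\|+\sqrt m\,\mu_S\|\bar u^S-y^S\| .
\end{align*}
By \eqref{eq:phase} and \eqref{eq:b}, $\E\gap(\bar u^S)\le\eps/2+8(S-1)\delta+4\delta\le\eps$. This is (ii).

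\emph{The number of rounds.}
The requests lie in $(1+\eps)\U$ by Lemmas \ref{lem:read} and \ref{lem:cycle}. Step (b) makes $(\Lambda+1)n=O(\Lambda^3)$ readings with $d=\tau\le r\eps$, each of which takes $O(\Lambda)$ rounds. Step (c) takes two rounds. By Lemma \ref{lem:read}, \eqref{eq:d} and $\mu_s\ge\eps/4$, the readings in step (a) take
\[
O\Big(K\Lambda+\frac{M\Lambda\ln K}{r^2\eps^2}\Big)=O(K\Lambda\ln K)
\]
rounds in an entire phase. The total is $O\big(SK(\Lambda^4+\Lambda\ln K)\big)$. Finally, $S$, $\Lambda$ and $\ln K$ are $O(\ell)$, while $K=O(M\ell^2/(r\eps)^2)$ and $M=m+O(\sigma^2(L\ell/\eps)^4)$. This proves (i). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{The instances.}
Write $u=(x,w)$, where $x$ has $m_0:=\lfloor m/2\rfloor\ge m/3$ entries, and let $\bar w$ be the mean of the entries of $w$. The cost of an agent is minus the sum of the entries of $w$ that it controls. Thus $F$ is constant. Put $Q:=\lfloor(128\,r\eps)^{-2}\rfloor$. The hypotheses give
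\[
1\le Q,\qquad 2^{-15}(r\eps)^{-2}\le Q\le2^{-14}m/\ln m\le m .
\]
Draw $a^1,\dots,a^Q$ independently and uniformly from $\{-1,1\}^{m_0}$, and set
\begin{equation}\label{eq:hard}
\U:=\Big\{(x,w)\in\B:\ \frac{\ip{a^\nu}{x}}{m_0}+4r\bar w\le2r\ \text{ for }\nu=1,\dots,Q\Big\}.
\end{equation}
This set contains $r\B$ because $r+4r^2\le2r$. If $\bar w^*$ is the maximum of $\bar w$ on $\U$, then $\gap(u)\ge(\bar w^*-\bar w)/2$ for $u\in\U$. Let $A:=\sum_\nu a^\nu$.

\emph{An accurate output is correlated with $A$.}
The choice $x=0$ shows that $\bar w^*\ge1/2$ always. Now let $x^*_j:=-\sign(A_j)$. For fixed $\nu$, the variables $-a^\nu_jx^*_j$ are independent and lie in $[-1,1]$. By symmetry, their mean is $\E|A_j|/Q$. H\"older's inequality gives
\[
\E|A_j|\ge(\E A_j^2)^{3/2}(\E A_j^4)^{-1/2}\ge\sqrt{Q/3},
\]
so this mean is at least $1/(2\sqrt Q)$. By Hoeffding's inequality \cite{BLM} and a union bound, we have $\ip{a^\nu}{x^*}/m_0\le-1/(4\sqrt Q)\le-32r\eps$ for all $\nu$, except with probability $Qe^{-m_0/(32Q)}\le1/2$. On that event, $x^*$ is feasible together with the vector $w$ whose entries all equal $1/2+8\eps$. Hence $\E\bar w^*\ge1/2+4\eps$.

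From now on, $(x,w)$ is the output of the algorithm. Its guarantee implies $\E\bar w\ge1/2+2\eps$. Summing the constraints in \eqref{eq:hard} and taking expectations, we obtain
\begin{equation}\label{eq:corr}
-\E\ip Ax\ge8r\eps\,m_0Q .
\end{equation}

\emph{Few alarms allow little correlation.}
Fix the internal randomness of the algorithm, which is independent of the vectors $a^\nu$. For each request in $\B$, record the least index $\nu$ of a violated constraint, or $0$ if there is none. Record $0$ also for unused rounds and for requests outside $\B$, whose outcome is known in advance. The resulting transcript $\Pi\in\{0,\dots,Q\}^T$ determines the requests and the output. It has at most $V$ nonzero entries, so it takes at most $(1+QT)^V$ values. Its entropy therefore satisfies $H\le V\ln(1+mT)$.

Given the earlier entries, each entry of $\Pi$ imposes a conjunction of conditions on single vectors $a^\nu$. Thus every event $\{\Pi=\pi\}$ is a product set, and $a^1,\dots,a^Q$ remain independent conditionally on $\Pi$. Let $\bar a^\nu:=\E[a^\nu\mid\Pi]$. For $\nu\ne\nu'$, conditional independence gives $\E\ip{\bar a^\nu}{\bar a^{\nu'}}=\E\ip{a^\nu}{a^{\nu'}}=0$. Consequently,
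\begin{equation}\label{eq:orth}
\E\big\|\E[A\mid\Pi]\big\|^2=\E\sum_\nu\|\bar a^\nu\|^2 .
\end{equation}
Fix a value $\pi$ of positive probability. Let $a$ be the stacked vector of all $a^\nu$, and let $\bar a:=\E[a\mid\Pi=\pi]$. By Jensen's inequality and $\cosh t\le e^{t^2/2}$,
\[
e^{\|\bar a\|^2}\le\E\big[e^{\ip{\bar a}{a}}\mid\Pi=\pi\big]\le\frac{e^{\|\bar a\|^2/2}}{\PP(\Pi=\pi)} .
\]
So $\|\bar a\|^2\le2\ln(1/\PP(\Pi=\pi))$, and the right-hand side of \eqref{eq:orth} is at most $2H$. The output $x$ is a function of $\Pi$ with $\|x\|^2\le m_0$. By the Cauchy--Schwarz inequality,
\[
-\E\ip Ax\le\sqrt{2m_0V\ln(1+mT)} .
\]
This bound survives averaging over the internal randomness. Combining it with \eqref{eq:corr} gives
\[
V\ln(1+mT)\ge32\,m_0Q^2(r\eps)^2\ge2^{-25}\frac{m_0}{r^2\eps^2}\ge2^{-27}\frac{m}{r^2\eps^2},
\]
as claimed. \qed

\end{document}
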